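# A Short Proof That Possibilistic Logic Captures MAP Inference from Bounded Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuželka, Davis and Schockaert showed how to turn a Markov logic network into a possibilistic logic theory that reproduces its maximum a posteriori (MAP) inferences, provided that the evidence and the queried clause together contain at most $k+1$ literals. Their proof rests on four lemmas, including an iterative search for a literal of the query that can be inferred on its own. We give a proof with one lemma and no such search. The lemma identifies each cut of the theory with the hard constraints and an explicit set of short clauses. Every valid query turns out to be one of these clauses. The same description shows what the theory infers when the query is an arbitrary formula.

## 1 INTRODUCTION

Markov logic [12] and possibilistic logic [3] both rank possible worlds by means of weighted formulas. In Markov logic the weights are added up, so the effect of one formula depends on all the others. In possibilistic logic they merely sort the formulas into levels, and each conclusion has a classical derivation from the levels that survive the evidence. Translating the first logic into the second is therefore a way of explaining the predictions of a Markov logic network (MLN).

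Kuželka, Davis and Schockaert [7] give three such translations for ground networks. The one that they lift to first-order networks and implement records the literals that follow from each set of at most $k$ literals. Its correctness [7, Proposition 3] is their main technical result. It states that the resulting theory agrees with MAP inference on evidence $E$ and a clause $\bigvee C$ whenever $|E|+|C|\le k+1$. The obstacle in proving this is that the theory records literal conclusions, whereas the queries are clauses.

**Example 1.** Let $p$, $b$ and $f$ stand for *penguin*, *bird* and *flies*, and consider the MLN

$$2:\ p\to b\qquad\qquad 2:\ p\to\neg f\qquad\qquad 1:\ b\to f$$

Without evidence we infer $\neg p\vee f$, because $p$ is false in all the most probable worlds. With evidence $p$, however, we infer $\neg f$. Moving a literal from the query into the evidence can thus destroy an inference.

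The proof in [7] deals with this by moving literals one at a time, checking at each step that the inference survives. We show that this care is unnecessary. Once the level selected by the original evidence is fixed, inference is classical, and we may move all but an *arbitrary* literal of the query at once. If this makes the evidence less plausible, the theory refutes it outright, through rules that were included only to prevent unwanted conclusions. We prove the theorem for the same encoding and the same bound, without using any result from [7].

Section 2 fixes notation, and Section 3 contains the whole proof, followed by two corollaries. Section 4 transfers the result to non-ground networks. Section 5 gives examples, and Section 6 compares the argument with earlier work.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC

We work over a finite, non-empty set of ground atoms. A ground MLN $\mathcal M$ is a finite set of propositional formulas with weights in $\mathbb R\cup\{+\infty\}$. The formulas of infinite weight form the set $H$ of hard constraints, which is assumed to be satisfiable. Worlds that violate $H$ have probability $0$. Any other world $\omega$ has probability proportional to $\exp s(\omega)$, where $s(\omega)$ is the sum of the finite weights of the formulas it satisfies.

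As in [7], we express this ranking by a normalized penalty. Let $s^*$ be the maximum of $s$ over the models of $H$, and put

$$\phi(\omega)=\begin{cases}(s^*-s(\omega))/L&\text{if }\omega\models H\\ 1&\text{otherwise}\end{cases}$$

where $L>0$ is large enough to keep the first expression below $1$. For a set of formulas $E$, let $\phi(E)$ be the least value of $\phi$ on the models of $E$, or $1$ if there are none. Thus $\phi(\emptyset)=0$, and enlarging $E$ never decreases $\phi(E)$.

The *most probable models* of $E$ are its models $\omega$ with $\phi(\omega)=\phi(E)$. Following [4, 7], we write $(\mathcal M,E)\vdash_{MAP}\alpha$ if they all satisfy $\alpha$. In terms of the sets

$$W_\lambda=\{\omega\mid\phi(\omega)\le\lambda\}$$

this definition reads

$$(\mathcal M,E)\vdash_{MAP}\alpha\quad\text{iff}\quad \bigwedge E\to\alpha\ \text{ is true throughout }W_{\phi(E)}.\tag{1}$$

### 2.2 POSSIBILISTIC LOGIC

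A possibilistic logic theory $\Theta$ is a finite set of pairs $(\alpha,\mu)$, with $\alpha$ a formula and $\mu\in[0,1]$ a weight. Its $\lambda$-*cut* is

$$\Theta_\lambda=\{\alpha\mid(\alpha,\mu)\in\Theta,\ \mu\ge\lambda\}.$$

Given evidence $E$, the sets $\Theta_\lambda\cup E$ are nested. We write $(\Theta,E)\vdash_{poss}\alpha$ if the largest satisfiable one classically entails $\alpha$. This set is the cut of $\Theta\cup\{(e,1)\mid e\in E\}$ at its consistency level, which is how the relation is defined in [7]. As there, $0$ counts as an ordinary weight.

## 3 ENCODING GROUND NETWORKS

Fix a ground MLN $\mathcal M$ and a positive integer $k$. Call a set of literals *small* if it has at most $k$ elements. For a small set $F$, let $X_F$ be the set of literals $x$ with $(\mathcal M,F)\vdash_{MAP}x$. Let

$$\Lambda=\{\phi(F)\mid F\text{ is small}\}.$$

### 3.1 CORRECTNESS OF THE ENCODING

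The following construction is Transformation 3 of [7], with the second rule written as an implication.

**Transformation 1.** The theory $\Theta^k$ consists of the following formulas.

- The pair $(\alpha,1)$, for each $\alpha\in H$.
- For each small set $F$, unless $(\mathcal M,F\setminus\{y\})\vdash_{MAP}y$ for some $y\in F$, the *default rule*
$$\Big(\bigwedge F\to\bigwedge X_F,\ \phi(F)\Big)$$
and, if $\phi(F)>0$, also the *blocking rule*
$$\Big(\bigwedge F\to\neg\bigwedge X_F,\ \phi'(F)\Big)$$
where $\phi'(F)$ is the largest element of $\Lambda$ below $\phi(F)$.

A rule of weight $1$ has an antecedent that contradicts $H$, so $\Theta^k_1$ is equivalent to $H$. Hence $\vdash_{poss}$ is defined precisely for evidence that is consistent with $H$, a condition that is implicit in [7]. The sets $F$ in the construction are not subject to this condition.

**Proposition 1** ([7, Proposition 3]). *Let $E$ and $C$ be sets of literals such that $E$ is consistent with $H$ and $|E|+|C|\le k+1$. Then*

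$$(\mathcal M,E)\vdash_{MAP}\bigvee C\quad\text{iff}\quad(\Theta^k,E)\vdash_{poss}\bigvee C.$$

The proof consists in reading off what a cut says.

**Lemma 1.** *Let $\lambda\in\Lambda$ with $\lambda<1$. Let $R_\lambda$ be the set of all implications $\bigwedge F\to c$ that are true throughout $W_\lambda$, where $F$ is small, $\phi(F)\ge\lambda$ and $c$ is a literal. Then $\Theta^k_\lambda$ is equivalent to $H\cup R_\lambda$.*

*Proof.* We may ignore the "unless" condition. Indeed, if all most probable models of $F\setminus\{y\}$ satisfy $y$, then $F\setminus\{y\}$ and $F$ have the same most probable models. Their rules then have the same weights and consequents, so those of the smaller set imply those of the larger. Deleting such literals for as long as possible leads to a set whose rules are present.

Now compare what a small set $F$ contributes to $\Theta^k_\lambda$ and to $R_\lambda$.

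- If $\phi(F)<\lambda$, it contributes nothing to either.
- If $\phi(F)=\lambda$, the cut contains just its default rule. The models of $F$ in $W_\lambda$ are its most probable models, so $R_\lambda$ contains $\bigwedge F\to c$ exactly for $c\in X_F$. Both contributions say $\bigwedge F\to\bigwedge X_F$.
- If $\phi(F)>\lambda$, then $\phi'(F)\ge\lambda$ because $\lambda\in\Lambda$, so the cut contains both of its rules. As $F$ has no model in $W_\lambda$, the set $R_\lambda$ contains $\bigwedge F\to c$ for every literal $c$. Both contributions say $\neg\bigwedge F$. ∎

*Proof of Proposition 1.* If $C$ is empty, both sides are false. Otherwise $E$ is small, so $\lambda=\phi(E)$ lies in $\Lambda$, and $\lambda<1$.

By Lemma 1, every world in $W_\lambda$ satisfies $\Theta^k_\lambda$, so $\Theta^k_\lambda\cup E$ is satisfiable. For $\mu\in\Lambda$ below $\lambda$, the set $E$ has no model in $W_\mu$. Then $R_\mu$ contains $\bigwedge E\to c$ for every literal $c$, so $\Theta^k_\mu\cup E$ is unsatisfiable. Since all weights below $1$ lie in $\Lambda$, possibilistic inference uses $\Theta^k_\lambda\cup E$.

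By (1), it remains to show that $\bigwedge E\to\bigvee C$ follows from $\Theta^k_\lambda$ iff it is true throughout $W_\lambda$. The forward direction holds because the worlds in $W_\lambda$ satisfy $\Theta^k_\lambda$. For the converse, take any $c\in C$ and rewrite the implication as $\bigwedge F\to c$, where

$$F=E\cup\{\neg d\mid d\in C,\ d\ne c\}.$$

This set is small, and $\phi(F)\ge\lambda$ because $F\supseteq E$. So if the implication is true throughout $W_\lambda$, it is an element of $R_\lambda$. ∎

### 3.2 BEYOND SHORT CLAUSES

The identification of the surviving cut did not depend on the query, so we have also proved the following.

**Corollary 1.** *Let $E$ be small and consistent with $H$, and let $\alpha$ be any formula. Then $(\Theta^k,E)\vdash_{poss}\alpha$ iff $H\cup R_{\phi(E)}\cup E\models\alpha$. In particular, every such $\alpha$ is a MAP consequence of $E$.*

Lemma 1 also recovers the fact, obtained in [7] from a different construction, that every ground MLN has an exact encoding.

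**Corollary 2.** *Suppose that $k$ is at least the number of atoms. For every set of formulas $E$ consistent with $H$ and every formula $\alpha$, we have $(\mathcal M,E)\vdash_{MAP}\alpha$ iff $(\Theta^k,E)\vdash_{poss}\alpha$.*

*Proof.* Each world, viewed as a set of literals, is small. Hence $\Lambda$ contains $\phi(E)$, and for $\lambda\in\Lambda\setminus\{1\}$ the set $R_\lambda$ excludes every world outside $W_\lambda$. By Lemma 1, the models of $\Theta^k_\lambda$ are exactly $W_\lambda$. The largest satisfiable set $\Theta^k_\lambda\cup E$ therefore occurs at $\lambda=\phi(E)$, and its models are the most probable models of $E$. ∎

Note also that a cut containing a blocking rule contains the corresponding default rule. The shorter blocking rules $(\neg\bigwedge F,\phi'(F))$, suggested as an alternative in [7], therefore give equivalent cuts.

## 4 ENCODING NON-GROUND NETWORKS

Proposition 1 passes to first-order networks over a finite set of constants by the symmetry argument of [7], which we recall for completeness. The constants are divided into types so that type-preserving permutations leave the network, and hence $\phi$, unchanged. The lifted transformation splits each default rule into one rule per literal of $X_F$. It then keeps one representative from each orbit of weighted rules and replaces its constants by typed variables that must take distinct values. Here we count two rules as duplicates only if their weights also agree.

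The rules of Transformation 1 are defined in terms of $\phi$ alone, so these permutations map rules to rules of the same weight. The groundings of a representative that respect distinctness are exactly its orbit. Grounding the lifted theory thus gives the same cuts as $\Theta^k$, up to equivalence, and Proposition 1 applies.

## 5 ILLUSTRATIVE EXAMPLES

We first return to Example 1, with $k=1$. The most probable worlds are the models of $\neg p\wedge(b\to f)$. The only small set with a positive penalty is $\{p\}$, for which $\phi(\{p\})=1/L$. With antecedent literals left out of the consequents, $\Theta^1$ consists of

$$\begin{gathered}
(p\to b\wedge\neg f,\ 1/L)\qquad (p\to\neg(b\wedge\neg f),\ 0)\\
(\top\to\neg p,\ 0)\qquad(\neg b\to\neg p,\ 0)\qquad(f\to\neg p,\ 0)\\
(b\to f\wedge\neg p,\ 0)\qquad(\neg f\to\neg b\wedge\neg p,\ 0)
\end{gathered}$$

Take $E=\emptyset$ and the query $\neg p\vee f$, so that $\lambda=0$. Choosing $c=\neg p$ gives $F=\{\neg f\}$. This is the second case of Lemma 1, and the last rule yields the query. Choosing $c=f$ gives $F=\{p\}$, the move that failed in Example 1. This is the third case: the first two rules together yield $\neg p$, and the query again follows.

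Our second example shows that the bound $k+1$ cannot be raised. Let $\mathcal M$ consist of the clause $a_1\vee\dots\vee a_{k+2}$ with weight $1$. A consistent small set $F$ leaves at least two of these atoms unassigned. Whichever value we give to one of them, another can still satisfy the clause. Hence $\phi(F)=0$ and $X_F=F$. All the rules of $\Theta^k$ are therefore tautologies, although the clause is a MAP consequence of the empty evidence.

## 6 RELATED WORK

The encoding and the theorem are due to Kuželka, Davis and Schockaert [7]. Their later papers [8, 9, 10] build on that work, but we know of no second proof of the theorem. The original proof has five parts:

1. An induction on the evidence derives literal conclusions (their Lemma 2).
2. A case analysis of the rules shows that sufficiently probable worlds satisfy a cut (Lemma 3).
3. An iteration finds a literal of the query, and an extension of the evidence, for which MAP entailment still holds (Lemma 4).
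4. These are combined to handle clauses (Lemma 5).
5. A separate argument locates the consistency level.

We retain two ideas from that proof. Our treatment of omitted rules is the cautious monotonicity argument [6] behind their Lemma 2. The observation that a default rule and its blocking rule jointly refute their antecedent appears in their last step, where it is applied only to the evidence $E$. What is new here is to apply it to every small set, which gives the exact description of the cuts in Lemma 1. The search for a suitable literal then disappears. Soundness, completeness and the consistency level are all read off from the definition of $R_\lambda$.

Approximating a set of worlds by the clauses of a restricted form that hold in it is a standard idea, studied by Dechter and Pearl [2] and by Selman and Kautz [13]. Such an approximation is exact for queries of that form, and Lemma 1 shows that each cut is an approximation of this kind, strengthened by $H$. The nested sets $W_\lambda$ form a system of spheres in the sense of Grove [5]. The representation of defaults by ranked material implications goes back to Pearl [11] and, in possibilistic logic, to Benferhat, Dubois and Prade [1].

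## 7 CONCLUSIONS

We have proved the correctness of the bounded-evidence encoding from a single description of its cuts. At the level selected by the evidence, every valid query within the size bound is one of the clauses that describe the cut. The argument uses nothing about Markov logic beyond the ranking $\phi$. A natural next step is to use Lemma 1 for constructing smaller encodings, since any theory with equivalent cuts makes the same inferences.

## References

[1] S. Benferhat, D. Dubois, and H. Prade. Nonmonotonic reasoning, conditional objects and possibility theory. *Artificial Intelligence*, 92:259–276, 1997.

[2] R. Dechter and J. Pearl. Structure identification in relational data. *Artificial Intelligence*, 58:237–270, 1992.

[3] D. Dubois, J. Lang, and H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, volume 3, pages 439–513. Oxford University Press, 1994.

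[4] F. Dupin de Saint-Cyr, J. Lang, and T. Schiex. Penalty logic and its link with Dempster-Shafer theory. In *Proc. UAI*, 1994.

[5] A. Grove. Two modellings for theory change. *Journal of Philosophical Logic*, 17:157–170, 1988.

[6] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207, 1990.

[7] O. Kuželka, J. Davis, and S. Schockaert. Encoding Markov logic networks in possibilistic logic. In *Proc. UAI*, pages 454–463, 2015. Version with appendix: arXiv:1506.01432.

[8] O. Kuželka, J. Davis, and S. Schockaert. Learning possibilistic logic theories from default rules. In *Proc. IJCAI*, 2016. arXiv:1604.05273.

[9] O. Kuželka, J. Davis, and S. Schockaert. Stratified knowledge bases as interpretable probabilistic models (extended abstract). arXiv:1611.06174, 2016.

[10] O. Kuželka, J. Davis, and S. Schockaert. Induction of interpretable possibilistic logic theories from relational data. In *Proc. IJCAI*, pages 1153–1159, 2017.

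[11] J. Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proc. TARK*, 1990.

[12] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62:107–136, 2006.

[13] B. Selman and H. Kautz. Knowledge compilation and theory approximation. *Journal of the ACM*, 43(2):193–224, 1996.
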